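\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\LARGE\bf A short proof of the eigenvalue expansion}\\[1ex]
{\LARGE\bf for the maximum of a}\\[1ex]
{\LARGE\bf second order autoregressive process}\\[2ex]
Claude. Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $M_n$ be the maximum of $n$ observations from an
autoregressive process of order 2 whose first coefficient is positive.
We give a short proof of the expansion of Withers and Nadarajah (2010),
\[
P(M_{2n+i}\le x)=\sum_j\beta_{ji}\,\lambda_j^n,\qquad n\ge1,\quad i=0,1,
\]
where $\{\lambda_j\}$ are the eigenvalues of their kernel, with two misprints
corrected. As in their work, the innovation density must be regular enough
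for an integration by parts, and the kernel is assumed to have diagonal
Jordan form. We take this to mean that its eigenfunction series converges
on a space containing the two initial functions.
The proof writes the kernel as a single expectation. It needs no splitting
of integrals and no theorem from Fredholm theory, and it removes their
restriction on the second coefficient.

\noindent
{\bf Keywords:}~~Autoregressive process; Eigenvalue expansion; Maximum;
Siegmund duality.

\section{Introduction and summary}

The probability that an autoregressive process stays on one side of a fixed
level has often been studied through integral operators.
Aurzada {\it et al.} (2021) identify its rate of decay as an eigenvalue for
a class of processes of any order, and Hinrichs {\it et al.} (2020) obtain
sharp asymptotics for order 1. These results concern the leading term.
Withers and Nadarajah (2010), called WN below, give an exact series for
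order 2, assuming that their kernel has diagonal Jordan form. Their method
also appears in Withers and Nadarajah (2009, 2020) for a moving average and an
ARMA(1,1) process. Here we simplify the proof of the main result of WN,
their Theorem 3.2. We know of no earlier proof other than theirs.

Consider
\[
X_n=e_n+r_1X_{n-1}+r_2X_{n-2},\quad n\ge1,\qquad\mbox{where }r_1>0.
\]
The innovations $e,e_1,e_2,\dots$ are independent, with common distribution
function $F$ and differentiable density $f$. They are independent of
$(X_0,X_{-1})$, which may have any law. Fix a real $x$. Put $M_0=-\infty$,
$M_n=\max(X_1,\dots,X_n)$, $u_n=P(M_n\le x)$ and
\[
G_n(y)=P(M_n\le x,\ X_n\le y_0,\ X_{n-1}\le y_1),\qquad y=(y_0,y_1).
\]
With $y_{ix}=\min(y_i,x)$, $z=(z_0,z_1)$ and $I$ the indicator function, define
\begin{align*}
T_y(z,t)&=\min\{y_{1x},\ (y_{0x}-r_2z_0-t)/r_1\}-r_1z_0-r_2z_1,\\
c_y(z_0,t)&=r_1+(r_2/r_1)\,I(t>\delta),\qquad \delta=y_{0x}-r_1y_{1x}-r_2z_0,
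\end{align*}
and
\begin{equation}
\gamma_y(z)=E\,[c_y(z_0,e)f(T_y(z,e))],\qquad
K(y,z)=r_2\,E\,[c_y(z_0,e)f'(T_y(z,e))].
\label{K}
\end{equation}
Let ${\cal K}G(y)=\int K(y,z)G(z)\,dz$. We integrate first over $z_1$, as a
limit over finite intervals, and then over $z_0$. This agrees with the
Lebesgue integral whenever that exists.

In Section 2 we prove that $G_{n+2}={\cal K}G_n$, under the two conditions that
WN use to integrate by parts. In Section 3 we deduce the expansion when $K$ has
diagonal Jordan form. Their assumption $r_1^2+r_2>0$ is not needed.
Section 3.1 is not part of the proof. It relates our reading of the Jordan
form to the mean square one, and shows that distinct eigenvalues are not a
substitute for it. Like WN, we assume the Jordan form and do not verify it for
any particular $F$.

WN solve the inequalities that define $G_{n+2}$ for the state $X_n$. This leads
to an operator given by a Stieltjes integral. To find its kernel they split it
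into two multiple integrals, change variables in each and recombine them. They
then use iterated kernels and an $L_2$ expansion theorem.
We solve the same inequalities for the innovation $e_{n+1}$. The two step
probability is then $E\,F(T_y(z,e))$, and the kernel is its mixed derivative
in $z$, given by the chain rule. The expansion follows from the equation for
the left eigenfunctions, because all its terms are constant on a quadrant.

The minimum in $T_y$, the function $\gamma_y$ and the integration by parts come
from WN. Differentiating a transition probability in its starting point, to
obtain a kernel acting on distribution functions, is the idea of the duality of
Siegmund (1976). Kolokoltsov and Lee (2013) treat this in several dimensions.

\section{A recurrence using repeated integrals}

We assume that for all $y$, $z_0$, $a<b$ and $n\ge0$,
\begin{gather}
\gamma_y(z_0,a)-\gamma_y(z_0,b)=\int_a^bK(y,z)\,dz_1,\label{A1}\\
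\gamma_y(z)G_n(z)\to0\quad\mbox{as }z_1\to\pm\infty.\label{A2}
\end{gather}
Condition (\ref{A1}) says that $\gamma_y$ may be differentiated under the
expectation, which WN do without comment. Condition (\ref{A2}) is their (3.1).
Both hold if $r_2\ne0$ and $f'$ is bounded or integrable: the first by Fubini's
theorem, and the second because $f$ is then bounded and vanishes at $\pm\infty$.

\begin{theorem}\label{rec}
Suppose that $r_1>0$ and that (\ref{A1}), (\ref{A2}) hold. Then
$G_{n+2}={\cal K}G_n$ for $n\ge0$.
\end{theorem}

\noindent
{\bf Proof:}
Write $Z_n=(X_n,X_{n-1})$ and $E_nW=E\,[W\,I(M_n\le x)]$.
Since $r_1>0$, the two inequalities $X_{n+1}\le y_{1x}$ and $X_{n+2}\le y_{0x}$
together say that $e_{n+1}\le T_y(Z_n,e_{n+2})$. So by independence,
\begin{equation}
G_{n+2}(y)=E_n\,F(T_y(Z_n,e)).
\label{step}
\end{equation}
As a function of $z_0$, $T_y$ has at most two linear pieces, has slope $-c_y$,
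and tends to $-\infty$ as $z_0\to\infty$. Thus $-c_yf(T_y)$ is the derivative
of $F(T_y)$, and its absolute value has integral at most 1 on each piece.
Integrating and taking expectations gives
\begin{equation}
\int_s^\infty\gamma_y(z)\,dz_0=E\,F(T_y((s,z_1),e)),\qquad
\int|\gamma_y(z)|\,dz_0\le2.
\label{ftc}
\end{equation}
By (\ref{A1}) we may integrate $KG_n$ by parts in $z_1$, and by (\ref{A2}) the
boundary terms vanish in the limit. So for almost every $z_0$,
\[
\int K(y,z)G_n(z)\,dz_1=E_n\,[I(X_n\le z_0)\,\gamma_y(z_0,X_{n-1})].
\]
Integrate this over $z_0$. By (\ref{ftc}) the result is the right side of
(\ref{step}). The bound in (\ref{ftc}) justifies both the passage to the limit
and the exchange of integrals.
$\Box$

\medskip
To compare with WN, write out the expectation in (\ref{K}):
\[
K(y,z)=r_1r_2F(\delta)f'(\alpha_2)
+(r_1+r_2/r_1)\,r_2\int_\delta^\infty f'(\alpha_1)f(t)\,dt,
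\]
where $\alpha_1=[y_{0x}-(r_1^2+r_2)z_0-r_1r_2z_1-t]/r_1$ and
$\alpha_2=y_{1x}-r_1z_0-r_2z_1$.
This is the kernel of their Theorem 3.1, after two corrections to the integral.
They print $f(\alpha_1)$ for $f'(\alpha_1)$, although their proof takes
$K=-\partial\gamma_y/\partial z_1$. They also integrate over $t<\delta$, whereas
$T_y=\alpha_1$ on $t>\delta$. The same range is needed in their $\gamma_{y1}$.

\section{The case of diagonal Jordan form}

Let $\lambda_1,\lambda_2,\dots$ be the non-zero eigenvalues of ${\cal K}$ in
order of decreasing magnitude, with right and left eigenfunctions $\phi_j$ and
$l_j$. Put $B_j(G)=\int G\,\bar l_j$. The hypothesis of WN is that $K$ has
{\it diagonal Jordan form}, that is,
\begin{equation}
K(y,z)=\sum_j\lambda_j\phi_j(y)\bar l_j(z),\qquad
\bar l_j{\cal K}=\lambda_j\bar l_j,\qquad {\cal K}\phi_j=\lambda_j\phi_j.
\label{djf}
\end{equation}
We read these as identities between operators on some space $V$ of functions
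that ${\cal K}$ maps into itself. So the first two mean that
\begin{equation}
{\cal K}G=\sum_j\lambda_jB_j(G)\,\phi_j,\qquad
B_j({\cal K}G)=\lambda_jB_j(G)\qquad\mbox{for }G\in V.
\label{op}
\end{equation}
Any $V$ is allowed, and the series need only converge in measure on bounded
sets. This includes convergence pointwise, almost everywhere or in mean square.

The kernel depends on $y$ only through $(y_{0x},y_{1x})$. So
$\phi_j=\lambda_j^{-1}{\cal K}\phi_j$ is constant on the quadrant
$D=[x,\infty)^2$. We write $\phi_j(\pmb{\infty})$ for its value there.

\begin{theorem}\label{main}
Suppose that $r_1>0$, that (\ref{A1}), (\ref{A2}) hold, and that $K$ has
diagonal Jordan form on a space $V$ containing $G_0$ and $G_1$.
Then for $n\ge1$ and $i=0,1$,
\begin{equation}
u_{2n+i}=\sum_j\beta_{ji}\,\lambda_j^n,\qquad\mbox{where }
\beta_{ji}=\phi_j(\pmb{\infty})B_j(G_i).
\label{exp}
\end{equation}
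\end{theorem}

\noindent
{\bf Proof:}
By Theorem \ref{rec} and (\ref{op}),
\[
G_{2n+i}={\cal K}({\cal K}^{n-1}G_i)
=\sum_j\lambda_jB_j({\cal K}^{n-1}G_i)\,\phi_j
=\sum_j\lambda_j^nB_j(G_i)\,\phi_j .
\]
On $D$ the left side equals $u_{2n+i}$ and every term on the right is constant.
Constants that converge in measure on a square in $D$ converge as numbers,
so (\ref{exp}) holds.
$\Box$

\medskip
This is Theorem 3.2 of WN, where $u_{2n}$, $u_{2n+1}$, $G_0$ and $\phi_j$ are
written $a_n$, $b_n$, $H$ and $r_j$. For a stationary process
$G_1(y)=H(y_{0x},y_1)$, as in their paper. We have not used their condition
$0<\int\!\!\int K(y,z)K(z,y)\,dy\,dz<\infty$.

\begin{corollary}\label{cor}
Suppose in addition that $\sum_j|\lambda_j|^2<\infty$. Then for each $M\ge0$,
as $n\to\infty$,
\[
u_{2n+i}=\sum_{j\le M}\beta_{ji}\,\lambda_j^n+O(|\lambda_{M+1}|^n),
\]
where $\lambda_{M+1}=0$ if there are only $M$ eigenvalues.
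In particular, if $\lambda_1=\dots=\lambda_M$, $|\lambda_{M+1}|<|\lambda_1|$ and
$B=\sum_{j\le M}\beta_{ji}\ne0$, then $u_{2n+i}=B\lambda_1^n(1+\epsilon_n)$,
where $\epsilon_n$ decays exponentially.
\end{corollary}

\noindent
{\bf Proof:}
Since (\ref{exp}) converges at $n=1$, $C=\sup_j|\beta_{ji}\lambda_j|$ is finite.
For $n\ge3$ the terms with $j>M$ contribute at most
$C\,|\lambda_{M+1}|^{n-3}\sum_j|\lambda_j|^2$ in absolute value.
$\Box$

\medskip
The last statement is Corollary 3.1 of WN, where $B\ne0$ is implicit.
Square summability belongs to the Fredholm theory that they invoke: see (A.6)
of Withers and Nadarajah (2009).

\subsection{Notes on the Jordan form}

{\bf Mean square convergence.}
In Withers and Nadarajah (2008) the series in (\ref{djf}) converges in mean
square. This implies (\ref{op}), even if we allow a positive continuous weight
$w$ on $R^2$. Put
\[
\|K\|_w^2=\int\!\!\int|K(y,z)|^2\,\frac{w(y)}{w(z)}\,dy\,dz .
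\]
Suppose that $\phi_j\in L_2(w)$, $l_j\in L_2(1/w)$, and the series converges in
this norm. By the Cauchy--Schwarz inequality,
\[
\int\Big(\int|K(y,z)G(z)|\,dz\Big)^2w(y)\,dy\le\|K\|_w^2\int|G|^2w .
\]
Applied to the remainders of the series, this gives the first part of
(\ref{op}) on $V=L_2(w)$. Applied to $K$, it allows Fubini's theorem in
$\int\!\!\int\bar l_j(y)K(y,z)G(z)\,dy\,dz$, which gives the second part.
So Theorem \ref{main} applies whenever $G_0,G_1\in L_2(w)$. So does
Corollary \ref{cor}, by Schur's inequality $\sum_j|\lambda_j|^2\le\|K\|_w^2$
(Simon, 2005, Chapter 1).

WN take $w=1$, and ask that ${\cal K}G_i\in L_2(R^2)$. Since $D$ has infinite
area, this forces $u_{2+i}=0$, while $\phi_j\in L_2(R^2)$ forces
$\phi_j(\pmb{\infty})=0$. So in that literal setting (\ref{exp}) is true but
says only that $0=0$. This is why we leave $V$ free.

\medskip
\noindent
{\bf Distinct eigenvalues are not enough.}
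WN remark that the Jordan form is diagonal when the eigenvalues are distinct.
In infinite dimensions this can fail, and (\ref{exp}) can fail with it, as the
following example with a non-stationary start shows.

Take $r_1=r_2=1/6$, $x=0$, and a smooth $f$ with mass $1/2$ on each of $[-1,0]$
and $[2,3]$. Let $V$ consist of the distribution functions of complex measures
with compact support. By Theorem \ref{rec} and linearity, ${\cal K}$ moves such a
measure two steps and discards the paths that exceed 0.
From a state in $[-L,0]^2$ the next value is at least $-1-L/3$. So finitely many
applications of ${\cal K}$ carry the measure into $S=[-2,0]^2$.
From $S$, an innovation in $[2,3]$ takes the process above 0, and one in
$[-1,0]$ keeps the state in $S$. Hence for any fixed starting point there is a
constant $C$ such that
\begin{equation}
u_{2n}=C\,4^{-n}\quad\mbox{for all large }n.
\label{geo}
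\end{equation}

The linear part of the two step map has eigenvalues $1/4$ and $1/9$. Use
coordinates that make it diagonal. For a measure on $S$, ${\cal K}$ multiplies
the moment of order $(k,m)$ by $4^{-1-k}9^{-m}$ and adds multiples of moments of
lower degree. These factors are all distinct.
A generalized eigenfunction for $\lambda\ne0$ is a linear combination of its
images under arbitrarily high powers of ${\cal K}$, so its measure lives on $S$.
That measure has a non-zero moment, and any such moment of lowest degree must
have factor $\lambda$. So $\lambda$ is one of the factors, and the corresponding
moment vanishes on no generalized eigenfunction for $\lambda$. Thus every
non-zero eigenvalue is algebraically simple.

Suppose that (\ref{exp}) held. The largest $\lambda_j\ne1/4$ with
$\beta_{j0}\ne0$, if there were one, would contradict (\ref{geo}) by the
estimate in Corollary \ref{cor}. So (\ref{geo}) would hold for all $n\ge1$,
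giving $u_2=4u_4$. But $u_2=u_4=1$ when $X_0=X_{-1}=-L$ and $L$ is large.

\begin{thebibliography}{99}

\bibitem{amz}
Aurzada, F., Mukherjee, S. and Zeitouni, O. (2021).
Persistence exponents in Markov chains.
{\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques},
{\bf 57}, 1411--1441. arXiv:1703.06447.

\bibitem{hkw}
Hinrichs, G., Kolb, M. and Wachtel, V. (2020).
Persistence of one-dimensional AR(1)-sequences.
{\it Journal of Theoretical Probability}, {\bf 33}, 65--102. arXiv:1801.04485.

\bibitem{kl}
Kolokoltsov, V. and Lee, R. (2013).
Stochastic duality of Markov processes: a study via generators.
arXiv:1304.1688.

\bibitem{sieg}
Siegmund, D. (1976).
The equivalence of absorbing and reflecting barrier problems for stochastically
monotone Markov processes.
{\it Annals of Probability}, {\bf 4}, 914--924.

\bibitem{simon}
Simon, B. (2005).
{\it Trace Ideals and Their Applications}, second edition.
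American Mathematical Society, Providence.

\bibitem{wn08}
Withers, C. S. and Nadarajah, S. (2008).
Fredholm equations for non-symmetric kernels with applications to iterated
integral operators.
{\it Applied Mathematics and Computation}, {\bf 204}, 499--507. arXiv:0802.0502.

\bibitem{wn09}
Withers, C. S. and Nadarajah, S. (2009).
The distribution of the maximum of a first order moving average: the continuous
case. arXiv:0802.0523.

\bibitem{wn10}
Withers, C. S. and Nadarajah, S. (2010).
The distribution of the maximum of a second order autoregressive process: the
continuous case. arXiv:1001.5265.

\bibitem{wn20}
Withers, C. S. and Nadarajah, S. (2020).
The distribution of the maximum of an ARMA(1,1) process.
{\it Comptes Rendus Math\'ematique}, {\bf 358}, 909--916.

\end{thebibliography}
\end{document}
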